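# Sharp Thresholds for the Number of Color Samples in Compressed Sensing of Mirror-Free Quaternionic Signals

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider quaternionic trigonometric polynomials with $M$ non-zero coefficients out of $d$ whose support is mirror-free: it avoids the axes and contains no two frequencies differing only in signs. Given $O(M\log(d/\epsilon))$ random samples of the real part, $\ell_1$-minimization recovers such a signal from $M$ random samples of the imaginary (color) part with probability at least $1-\epsilon$. For random supports with uniformly distributed quaternionic signs, $M\to\infty$ and $M=o(\sqrt d)$, the sharp threshold for random color samples is $\big(\frac16+\frac1{2\pi}\arccos\frac13\big)M\approx0.3626\,M$. Below it recovery fails even if the real part is known everywhere. Given the coefficients of the real part, lattice reduction needs only one color sample, provided the data have high precision.

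## 1 Introduction

A trigonometric polynomial with $M$ non-zero coefficients out of $d$ can be reconstructed by $\ell_1$-minimization from $O(M\log d)$ random samples [5, 21]. Motivated by color images, Gomes, Hartmann and Kähler [12] extended this to the quaternionic atoms $e^{\mathbf Ikx}e^{\mathbf Jly}$, for both fixed and random supports. Their theorems, like later results on quaternionic Gaussian matrices [3], use all four real components of every sample. In this paper we ask how many of the samples have to be quaternion-valued.

We answer this for mirror-free supports, which are typical among random supports of size $o(\sqrt d)$. The logarithmic factor can then be confined to one real component. If two further components are sampled, we count the recovered signals exactly and find a transition at $M/2$ points, which no choice of points can lower. If all three are sampled, and the support, signs and points are random, we prove a sharp transition at about $0.3626\,M$. These lower bounds are specific to $\ell_1$-minimization, since with high-precision data a polynomial-time algorithm needs only one color sample. We do not optimize the number of real-valued samples, and we do not treat noise.

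The closest earlier work known to us comes from magnetic resonance spectroscopy. There it is classical that a single component does not reveal the signs of the frequencies. Sampling only some components of a commutative hypercomplex signal was studied experimentally in [17] and by means of coherence in [18]. For the variational reconstruction of color from gray levels see [9]. As far as we know, no threshold for the number of additional components has been proved before.

We reduce the problem to a linear program over a product of tetrahedra. For two components this is settled by the formula of Wendel and Cover [7, 23], as for the cubes and orthants of Donoho and Tanner [8]. For three components the constant is a statistical dimension in the sense of [2], and the main work is to show that quaternionic Fourier matrices attain it. The universality theorems of [20] and [19] assume independent entries and subgaussian rows, respectively. The recent criterion of [6] covers subsampled Fourier matrices, but concerns ordinary real or complex basis pursuit at proportional sparsity. As in [6], we construct approximate primal and dual solutions and then control the error. Our tool is a central limit theorem which holds simultaneously for exponentially many coefficient vectors.

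## 2 Preliminaries

We write $q=q^0+q^1\mathbf I+q^2\mathbf J+q^3\mathbf K$ and call the numbers $q^h$ the channels of $q$. We refer to $\operatorname{Re}q=q^0$ as the gray level and to $\operatorname{Im}q\in\mathbb R^3$ as the color. Section 5 relates this to the usual encoding of RGB images. Euclidean norms are denoted by $|\cdot|$, and $\mathbb S^3$ is the set of unit quaternions.

### 2.1 Atoms and Reflections

For $t=(k,l)\in\mathbb Z^2$ and $z=(x,y)\in\mathbb T^2=[0,2\pi)^2$ let

$$\Psi_t(z)=e^{\mathbf Ikx}e^{\mathbf Jly}=\cos kx\cos ly+\mathbf I\sin kx\cos ly+\mathbf J\cos kx\sin ly+\mathbf K\sin kx\sin ly .$$

These atoms are orthonormal. Right multiplication by a unit quaternion is an orthogonal map, so for $kl\ne0$

$$\mathbb E_z\big[(\Psi_tq)^h(\Psi_tq)^{h'}\big]=\tfrac14|q|^2\delta_{hh'} .\tag{2.1}$$

Let $\gamma_0,\dots,\gamma_3$ be the automorphisms $q\mapsto eq\bar e$ with $e=1,\mathbf I,\mathbf J,\mathbf K$. The map $\gamma_\nu$ fixes $q^0$ and multiplies $q^h$ by $\chi_\nu^h$, where

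$$\chi_0=(1,1,1),\quad\chi_1=(1,-1,-1),\quad\chi_2=(-1,1,-1),\quad\chi_3=(-1,-1,1)$$

are the vertices of a regular tetrahedron. Writing $\nu t=(\chi^1_\nu k,\chi^2_\nu l)$ we have

$$\gamma_\nu(\Psi_tq)=\Psi_{\nu t}\,\gamma_\nu(q),\qquad\operatorname{Re}q=\tfrac14\sum_\nu\gamma_\nu(q).\tag{2.2}$$

### 2.2 Three Known Results

Put $W(N,M)=2\sum_{i=0}^{N-1}\binom{M-1}{i}$. By Gordan's alternative, the count of chambers of a hyperplane arrangement [7, 23] takes the following form.

**Theorem 2.1** *Let $A$ be a real $N\times M$ matrix. There are at most $W(N,M)$ vectors $s\in\{\pm1\}^M$ for which $A\operatorname{diag}(s)$ has no non-zero non-negative null vector. Equality holds if any $\min\{N,M\}$ columns of $A$ are linearly independent.*

Next we recall the probabilistic form in which Bourgain proves his $\Lambda(p)$ theorem [4], for $p=4$.

**Theorem 2.2** *Let $\varphi_1,\dots,\varphi_D$ be orthonormal functions on a probability space with $|\varphi_i|\le1$. Let $S$ contain each index independently with probability $D^{-1/2}$. The least $L$ such that $\|\sum_{i\in S}x_i\varphi_i\|_{L^4}\le L|x|$ for all $x\in\mathbb C^S$ has expectation bounded by an absolute constant.*

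The last result is a special case of the block version [1] of Gordon's comparison theorem [13].

**Theorem 2.3** *For $h=1,2,3$ let $\Gamma_h\in\mathbb R^{m\times n}$, $g^h\in\mathbb R^n$ and $\tilde g^h\in\mathbb R^m$ have independent standard Gaussian entries. If $S\subset(\mathbb R^n)^3\times(\mathbb R^m)^3$ is compact and convex and $\tau>0$, then*

$$\mathbb P\Big(\min_{(\mathbf x,\mathbf y)\in S}\sum_h|\Gamma_h\mathbf x^h-\mathbf y^h|>\tau\Big)\le8\,\mathbb P\Big(\min_{(\mathbf x,\mathbf y)\in S}\sum_h\Big[\big||\mathbf x^h|\tilde g^h-\mathbf y^h\big|-\langle g^h,\mathbf x^h\rangle\Big]_+\ge\tau\Big).$$

## 3 Sparse Sampling of Gray Level and Color

### 3.1 The Setting

Let $\mathbb Z_\rho^2=[-\rho,\rho]^2\cap\mathbb Z^2$ and $d=(2\rho+1)^2$. For a sequence $a$ of quaternions indexed by $\mathbb Z_\rho^2$ put $f_a=\sum_t\Psi_ta_t$ and $\|a\|_1=\sum_t|a_t|$. The unknown signal is $f=f_c$, with $T=\operatorname{supp}c$ and $M=|T|\ge1$. We observe channel $h$ on a set $X_h\subset\mathbb T^2$ and solve

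$$\min\|a\|_1\quad\text{s.t.}\quad f_a^h(z)=f^h(z),\qquad z\in X_h,\quad h=0,1,2,3.\tag{3.1}$$

We say that $f$ is *recovered* if $c$ is the unique minimizer. Theorem 3.2 of [12] treats the case of four equal sets:

**(GHK)** *There is an absolute constant $C$ such that, if $X_0=X_1=X_2=X_3$ consists of at least $CM\log(d/\epsilon)$ independent uniform points, any given signal with at most $M$ non-zero coefficients is recovered with probability at least $1-\epsilon$.*

By (2.2) we have $\operatorname{Re}f_a=f_{Ra}$, where

$$(Ra)_t=\tfrac14\sum_\nu\gamma_\nu(a_{\nu t}),\qquad\|Ra\|_1\le\|a\|_1.\tag{3.2}$$

We call $X_0$ *sufficient* if the signal $\operatorname{Re}f$ is recovered when all four sampling sets equal $X_0$. The whole torus is sufficient, and so is any superset of a sufficient set. Since $Rc$ has at most $4M$ non-zero entries, (GHK) shows that $4CM\log(d/\epsilon)$ random points are sufficient with probability at least $1-\epsilon$.

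The support $T$ is *mirror-free* if the $4M$ frequencies $\nu t$, with $t\in T$ and $0\le\nu\le3$, are distinct. In this case the $4^M$ signals

$$\sum_{t\in T}\gamma_{\nu_t}(\Psi_tc_t),\qquad\nu_t\in\{0,1,2,3\},$$

will be called the *versions* of $f$. They all have mirror-free support and the same gray level.

### 3.2 The Number of Color Samples

We begin with two color channels. Any two may be chosen, and we take the first and the second.

**Theorem 3.1** *Let $f$ have mirror-free support, and let $|X_1|=N_1$, $|X_2|=N_2$ and $X_3=\emptyset$. For every choice of $X_0,X_1,X_2$, at most*

$$W(N_1,M)\,W(N_2,M)$$

*of the $4^M$ versions of $f$ are recovered. If $X_0$ is sufficient and each of $X_1,X_2$ consists of independent uniform points (the two sets may coincide), this number is attained almost surely. In particular, $f$ itself is then recovered almost surely when $N_1,N_2\ge M$.*

The number $2^{-M}W(N,M)$ is the probability of fewer than $N$ heads in $M-1$ tosses of a fair coin. Hence the transition takes place at $M/2$ points, within a window of order $\sqrt M$.

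Our main theorem concerns complete color samples. The support follows the random model of [12, Theorem 3.3], conditioned on its size. Set

$$\alpha_*=\frac16+\frac{\arccos(1/3)}{2\pi}\approx0.3626 .$$

**Theorem 3.2** *Let $T$ be a uniformly random $M$-element subset of $\mathbb Z_\rho^2$. Let the signs $c_t/|c_t|$ be independent and uniform on $\mathbb S^3$, and let the moduli $|c_t|>0$ be arbitrary. Let $X_1=X_2=X_3$ consist of $N$ independent uniform points, independent of the signal. Suppose that*

$$M\to\infty,\qquad M^2/d\to0,\qquad N/M\to\alpha\in(0,\infty).$$

*Then the following hold with probability tending to one.*

(i) *If $\alpha<\alpha_*$, then $f$ is not recovered for any $X_0$, including $X_0=\mathbb T^2$.*

(ii) *If $\alpha>\alpha_*$, then $f$ is recovered for every sufficient $X_0$.*

A different algorithm can do with much less, at the price of precision.

**Theorem 3.3** *Let $f$ have mirror-free support with $2^{-B}\le|c_t|\le1$ on $T$, let $z\in\mathbb T^2$ be uniform, and let $0<\epsilon<1/2$. Suppose we are given $\rho,B,\epsilon$, the support of $Rc$, and the values $(Rc)_t$, $z$ and $f(z)$ to*

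$$P=O\big(B+\rho M^2+\rho\log(\rho/\epsilon)\big)$$

*binary digits. There is an algorithm which runs in time polynomial in $P$ and finds $T$ with probability at least $1-\epsilon$. The coefficients are then $c_t=4(Rc)_t$, $t\in T$.*

## 4 Proof of the Main Theorems

For $\omega=(t,\sigma)$ with $\sigma\in\mathbb S^3$ we introduce the kernel

$$\xi(z,\omega)=2\operatorname{Im}\big(\Psi_t(z)\sigma\big)\in\mathbb R^3.$$

Put $\omega_t=(t,c_t/|c_t|)$ and $A_h=\big(\xi^h(z,\omega_t)\big)_{z\in X_h,\,t\in T}$. Let $\mathcal C$ be the cone generated by the vectors $\chi_0-\chi_\nu$, that is, by $(0,1,1)$, $(1,0,1)$ and $(1,1,0)$. An *obstruction* is a non-zero $w=(w_t)\in\mathcal C^T$ such that $A_hw^h=0$ for $h=1,2,3$, where $w^h=(w_t^h)_{t\in T}$.

**Lemma 4.1** *Let $T$ be mirror-free. If there is an obstruction, then $f$ is not recovered for any $X_0$. If there is none and $X_0$ is sufficient, then $f$ is recovered.*

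*Proof* Given a probability vector $(p_{t,\nu})_\nu$ for each $t\in T$, define

$$a_{\nu t}=p_{t,\nu}\,\gamma_\nu(c_t),\qquad a=0\ \text{ elsewhere}.\tag{4.1}$$

Then $\|a\|_1=\|c\|_1$ and $f_a=\sum_{t,\nu}p_{t,\nu}\gamma_\nu(\Psi_tc_t)$. Consequently $f_a^0=f^0$, and for $h=1,2,3$

$$f^h-f_a^h=\tfrac12\sum_{t\in T}w_t^h\,\xi^h(\cdot,\omega_t),\qquad w_t=|c_t|\sum_\nu p_{t,\nu}(\chi_0-\chi_\nu)\in\mathcal C.\tag{4.2}$$

Here $w=0$ exactly when $a=c$. Every element of $\mathcal C^T$ is a positive multiple of such a $w$, which proves the first claim.

Now let $X_0$ be sufficient and let $a$ be feasible with $\|a\|_1\le\|c\|_1$. The sequence $Rc$ is (4.1) with $p\equiv1/4$, so $\|Ra\|_1\le\|c\|_1=\|Rc\|_1$. Moreover, $f_{Ra}=f_{Rc}$ on $X_0$. Sufficiency gives $Ra=Rc$, and hence

$$\sum_\nu\gamma_\nu(a_{\nu t})=c_t,\qquad t\in T.$$

Since $\|a\|_1\le\|c\|_1$, the triangle inequality must be an equality in each of these sums, and $a$ must vanish at all other frequencies. Thus $a$ has the form (4.1). By (4.2), either $a=c$ or there is an obstruction. $\square$

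### 4.1 Analysis of the Kernel $\xi$

Let $\Lambda=\{(k,l)\in\mathbb Z_\rho^2:kl\neq0\}$ and give $\Omega=\Lambda\times\mathbb S^3$ the uniform measure. We need estimates both for $A_h$ and for its transpose. Therefore we let $(U,V)$ stand for either $(\mathbb T^2,\Omega)$ or $(\Omega,\mathbb T^2)$, and regard $\xi$ as a function on $U\times V$.

In this section and the next, $u_1,\dots,u_n\in U$ are independent and uniform, $n\to\infty$ and $n/\rho\to0$.

**Lemma 4.2** *For both choices of $(U,V)$ the following hold.*

(i) *We have $|\xi|\le2$, and $\mathbb E_v[\xi^h(u,v)\xi^{h'}(u,v)]=\delta_{hh'}$ for every $u$.*

(ii) *The integral operators $L^2(V)\to L^2(U)$ with kernels $\xi^h$ and $\xi^h\xi^{h'}-\delta_{hh'}$ have norms at most $1/\rho$ and $3/\sqrt\rho$, respectively.*

(iii) *The Gram matrix $\mathcal G$ of the $3n$ functions $\xi^h(u_j,\cdot)$ satisfies $\|\mathcal G-\mathrm{Id}\|\to0$ in probability.*

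(iv) *The least $L_n$ such that $\|\sum_jx_j\xi^h(u_j,\cdot)\|_{L^4(V)}\le L_n|x|$ for all $x\in\mathbb R^n$ is bounded in probability.*

*Proof* Part (i) follows from (2.1) and from the uniform distribution of $\Psi_t(z)\sigma$ on $\mathbb S^3$.

By passing to adjoints it suffices to prove (ii) for $V=\mathbb T^2$. As a function of $z$, the kernel $\xi^h$ has $L^2$-norm one, and its ordinary Fourier spectrum lies in $\{\pm k\}\times\{\pm l\}$. A given frequency belongs to this set for at most a fraction $\rho^{-2}$ of all $t\in\Lambda$. Cauchy–Schwarz and Parseval therefore give

$$\mathbb E_\omega|\mathbb E_zG\xi^h|^2\le\rho^{-2}\|G\|_2^2.$$

The second kernel is bounded by $3$ and has mean zero in $z$. Its spectrum lies in $(\{0,\pm2k\}\times\{0,\pm2l\})\setminus\{0\}$, and the corresponding fraction is at most $1/\rho$.

By (i) and (ii), $\mathbb E\|\mathcal G-\mathrm{Id}\|_F^2\le9n^2/\rho^2$, which proves (iii).

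For (iv) write $\xi^h=\sum_\nu b_\nu(\sigma)e^{i\langle\nu t,z\rangle}$ with $|b_\nu|\le1$. By the triangle inequality it is enough to treat the kernel $e^{i\langle t,z\rangle}$ with complex coefficients. Note that $o(\sqrt D)$ independent uniform indices can be coupled with the set $S$ of Theorem 2.2 so that they are distinct and contained in $S$ with probability $1-o(1)$. For $U=\Omega$ the claim is therefore Theorem 2.2 for the characters indexed by $\Lambda$.

For $U=\mathbb T^2$ we may take the $L^4$-norm over $\mathbb Z_\rho^2$, since $|\Lambda|\ge4d/9$. Write $u_j=\bar u_j+(r_j,r'_j)$, where $\bar u_j$ is the nearest point of the grid $\frac{2\pi}{2\rho+1}\mathbb Z^2$. The $\bar u_j$ are independent and uniform on this grid modulo $2\pi$, so Theorem 2.2 applies to the functions $t\mapsto e^{i\langle t,\bar u_j\rangle}$. Now expand $e^{ikr_j}e^{ilr_j'}$ in a double power series and estimate term by term. As $|k|,|l|\le\rho$ and $|r_j|,|r_j'|\le\pi/(2\rho)$, the constant grows by a factor of at most $e^\pi$. $\square$

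For $\mathbf x\in(\mathbb R^3)^n$ put

$$F_{\mathbf x}(v)=n^{-1/2}\sum_j\langle\mathbf x_j,\xi(u_j,v)\rangle .$$

**Lemma 4.3** *Fix $L>0$ and let $\mathcal N\subset(\mathbb R^3)^n$ be a deterministic set with $|\mathcal N|\le e^{O(n)}$. Write $\mathbf x=\mathbf x^\flat+\mathbf x^\sharp$, where $\mathbf x^\flat$ consists of the entries with $|\mathbf x_j|\le L$ and $\mathbf x^\sharp$ of the others. Then, in probability,*

$$\max_{\mathbf x\in\mathcal N}\Big|\mathbb E_ve^{iF_{\mathbf x}}-e^{-|\mathbf x^\flat|^2/(2n)}\,\mathbb E_ve^{iF_{\mathbf x^\sharp}}\Big|\to0.\tag{4.3}$$

*Proof* Fix $\eta>0$ and $\mathbf x\in\mathcal N$. First reveal the $u_j$ with $|\mathbf x_j|>L$ and set $G=e^{iF_{\mathbf x^\sharp}}$. Then reveal the remaining $u_j$ one at a time. With $\zeta=\langle\mathbf x_j,\xi(u_j,\cdot)\rangle$, we accept the index $j$ if

$$|\mathbb E_vG\zeta|\le\eta/\sqrt n\qquad\text{and}\qquad|\mathbb E_vG(\zeta^2-|\mathbf x_j|^2)|\le\eta .$$

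In that case we replace $G$ by $Ge^{i\zeta/\sqrt n}$. Otherwise we reject $j$ and leave $G$ unchanged.

The current $G$ is unimodular and independent of $u_j$. By Lemma 4.2(ii) and Markov's inequality, the conditional probability of a rejection is at most

$$\pi_n=\eta^{-2}\big(3L^2n/\rho^2+81L^4/\rho\big)\to0 .$$

More than $\eta n$ rejections thus have probability at most $2^n\pi_n^{\eta n}$. This tends to zero even after multiplication by $|\mathcal N|$.

By Taylor's formula an accepted step changes $\mathbb E_vG$ into $e^{-|\mathbf x_j|^2/(2n)}\mathbb E_vG$, up to an error of at most $2\eta/n+O_L(n^{-3/2})$. Let $\mathbf x'$ be $\mathbf x$ with the rejected entries set to zero. For $\mathbf x'$ the difference in (4.3) is then at most $2\eta+O_L(n^{-1/2})$.

With probability tending to one we have $\|\mathcal G\|\le4$ and $|\mathbf x-\mathbf x'|^2\le L^2\eta n$ for all $\mathbf x\in\mathcal N$. Then $\|F_{\mathbf x}-F_{\mathbf x'}\|_2\le2L\sqrt\eta$, and the maximum in (4.3) is at most $2\eta+2L\sqrt\eta+L^2\eta+o(1)$. Since $\eta$ is arbitrary, the lemma follows. $\square$

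### 4.2 Analysis of the Sampling Matrices

Let $v_1,\dots,v_m\in V$ be further independent uniform points, with $m/n\to\beta\in(0,\infty)$. Put $B_h=\big(\xi^h(u_j,v_i)\big)_{i\le m,\,j\le n}$. The next proof uses the separation of compressible vectors as in [22] and random rounding as in [16].

**Lemma 4.4** *For every $\epsilon>0$ there are $\kappa,\kappa'>0$ such that, for large $n$, the following hold with probability at least $1-\epsilon$.*

(a) *If $\mathbf x\in\mathbb R^n$ and $\|\mathbf x\|_1\le\kappa\sqrt n\,|\mathbf x|$, then $\|B_h\mathbf x\|_1\ge\kappa m|\mathbf x|$.*

(b) *If $\beta>1$, then $\|B_h\mathbf x\|_1\ge\kappa'm|\mathbf x|$ for all $\mathbf x\in\mathbb R^n$.*

*Proof* Identify $\mathbb R^n$ with channel $h$ of $(\mathbb R^3)^n$ and normalize $|\mathbf x|=\sqrt n$. We have to bound $E(\mathbf x)=\frac1m\sum_i|F_{\mathbf x}(v_i)|$ from below.

For $0<\delta\le1/2$, round the coordinates of $\mathbf x$ independently and without bias to neighboring points of $\delta\mathbb Z$. The result $\mathbf y$ satisfies $\mathbb E\|\mathbf y\|_1=\|\mathbf x\|_1$ and $\mathbb E|F_{\mathbf y-\mathbf x}(v)|^2\le\delta^2$ for every $v$. By Markov's inequality there exists $\mathbf y\in\delta\mathbb Z^n$ with

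$$\|\mathbf y-\mathbf x\|_\infty\le\delta,\qquad\|\mathbf y\|_1\le3\|\mathbf x\|_1,\qquad E(\mathbf y)\le E(\mathbf x)+3\delta.\tag{4.4}$$

In particular, $\sqrt n/2\le|\mathbf y|\le2\sqrt n$.

(a) By Lemma 4.2 there is $L$ such that $L_n\le L$ and $\|\mathcal G-\mathrm{Id}\|\le1/2$ with probability at least $1-\epsilon/2$. Condition on such $u_j$. For a fixed $\mathbf y$ with $|\mathbf y|\ge\sqrt n/2$, the Paley–Zygmund inequality gives

$$\mathbb P_v(|F_{\mathbf y}|\ge1/4)\ge p:=1/(16L^4).$$

By Chernoff's bound, $\mathbb P(E(\mathbf y)<p/8)\le e^{-pm/8}$.

If $\|\mathbf x\|_1\le\delta^2n$, then $\mathbf y/\delta$ is an integer vector of $\ell_1$-norm at most $r=\lfloor3\delta n\rfloor$. There are at most $2^r\binom{n+r}r$ such vectors. Fix $\delta\le p/48$ so small that this number is at most $e^{pm/16}$ for large $n$. A union bound and (4.4) give $E(\mathbf x)\ge p/16$ for all these $\mathbf x$, with conditional probability tending to one. We take $\kappa=\min\{\delta^2,p/16\}$.

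(b) It remains to treat $\|\mathbf x\|_1>\kappa n$. We apply (4.4) with a new $\delta\le\kappa/2$. Then $\mathbf y$ belongs to

$$\mathcal N=\{\mathbf y\in\delta\mathbb Z^n:|\mathbf y|\le2\sqrt n,\ \|\mathbf y\|_1\ge\kappa n/2\}.$$

A comparison of volumes gives $|\mathcal N|\le(C_1/\delta)^n$ with an absolute constant $C_1$. Splitting $\mathbf y$ at the level $16/\kappa$, we get $\|\mathbf y^\sharp\|_1\le\kappa n/4$ and hence $|\mathbf y^\flat|^2\ge\kappa^2n/16$. For each fixed $s\neq0$, Lemma 4.3 applied to $s\mathcal N$ yields

$$\max_{\mathbf y\in\mathcal N}|\mathbb E_ve^{isF_{\mathbf y}}|\le e^{-s^2\kappa^2/32}+o(1)\quad\text{in probability}.$$

We now use the identity

$$e^{-|F|/\delta}=\int_{\mathbb R}e^{isF}\,\frac{\delta\,ds}{\pi(1+\delta^2s^2)}$$

and dominated convergence. With probability tending to one, $\mathbb E_ve^{-|F_{\mathbf y}|/\delta}\le4\delta/\kappa$ for all $\mathbf y\in\mathcal N$. For such $u_j$, Markov's inequality gives

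$$\mathbb P\Big(\min_{\mathbf y\in\mathcal N}E(\mathbf y)\le4\delta\Big)\le(C_1/\delta)^n(4e^4\delta/\kappa)^m .$$

Since $\beta>1$, this tends to zero for a sufficiently small fixed $\delta$. By (4.4) we may take $\kappa'=\delta$. $\square$

For $\mathbf x\in(\mathbb R^3)^n$ let $\Phi_{\mathbf x}(v)\in\mathbb R^3$ have coordinates $n^{-1/2}\sum_j\mathbf x_j^h\xi^h(u_j,v)$. Thus $\Phi^h_{\mathbf x}(v_i)=n^{-1/2}(B_h\mathbf x^h)_i$. The following lemma will produce both an approximate obstruction and an approximate dual certificate.

**Lemma 4.5** *Let $\mathcal X\subset\mathbb R^3$ be compact and convex, let $\mathcal Y\subset\mathbb R^3$ be closed and convex, and let $g$ be a standard Gaussian vector in $\mathbb R^3$. Suppose that $\phi:\mathbb R^3\to\mathcal X$ and $\psi:\mathbb R^3\to\mathcal Y$ are measurable and that, with $b_h=(\mathbb E\phi^h(g)^2)^{1/2}$,*

$$\Big(\beta\,\mathbb E\big(b_hg^h-\psi^h(g)\big)^2\Big)^{1/2}<\mathbb E\big[g^h\phi^h(g)\big],\qquad h=1,2,3.\tag{4.5}$$

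*Put $\ell=\operatorname{dist}(\cdot,\mathcal Y)^2$ and $H(\mathbf x)=\frac1m\sum_i\ell(\Phi_{\mathbf x}(v_i))$. Then $\min_{\mathcal X^n}H\to0$ in probability.*

*Proof* *Step 1: Gaussian matrices.* Let $H^\Gamma$ be obtained from $H$ by replacing each $B_h$ with $\Gamma_h$. We apply Theorem 2.3 to

$$S=n^{-1/2}\mathcal X^n\times\{\mathbf y\in\mathcal Y^m:|\mathbf y|^2\le m(1+\mathbb E|\psi(g)|^2)\}.$$

On its right-hand side choose $\mathbf x_j=n^{-1/2}\phi(g_j)$ and $\mathbf y_i=\psi(\tilde g_i)$, where $g_j=(g_j^h)_h$ and $\tilde g_i=(\tilde g_i^h)_h$. By the law of large numbers and (4.5), with probability tending to one this point lies in $S$ and all three brackets are negative.

Hence $\min_{\mathcal X^n}H^\Gamma\to0$ in probability. The convergence also holds in mean, because the value of $H^\Gamma$ at a fixed point has bounded second moment. Let $D\subset\mathcal X$ be a finite $\delta$-net. Since $\mathbb E\|\Gamma_h\|^2=O(m)$, we obtain

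$$\limsup\,\mathbb E\min_{D^n}H^\Gamma\le C_\beta\,\delta^2.\tag{4.6}$$

*Step 2: one row.* Let $\Phi^\Gamma_{\mathbf x}$ denote the analogue of $\Phi_{\mathbf x}(v)$ for a Gaussian row. Fix $r$. A fixed linear functional of $(\Phi_{\mathbf x^{(1)}},\dots,\Phi_{\mathbf x^{(r)}})$, with $\mathbf x^{(1)},\dots,\mathbf x^{(r)}\in D^n$, has the form $F_{\mathbf y}$. Here $\mathbf y$ has bounded entries and ranges over at most $|D|^{rn}$ vectors. By Lemma 4.3, the joint characteristic function at any fixed argument differs from its Gaussian analogue by $o(1)$ in probability, uniformly over these $r$-tuples. By Lemma 4.2(iii) the same is true of the second moments.

It is enough to prove the lemma along a subsequence of any given subsequence. We may therefore assume that these limits hold almost surely for all $r$, all rational arguments and a sequence of nets with $\delta\to0$. From now on we condition on the $u_j$.

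Along any sequence of $r$-tuples for which the covariances converge, the two joint laws have the same weak limit and their second moments converge to those of the limit. The covariances are bounded, so compactness gives

$$\max_{\mathbf x^{(1)},\dots,\mathbf x^{(r)}\in D^n}\Big|\mathbb E_v\Theta(\Phi_{\mathbf x^{(1)}},\dots,\Phi_{\mathbf x^{(r)}})-\mathbb E\,\Theta(\Phi^\Gamma_{\mathbf x^{(1)}},\dots,\Phi^\Gamma_{\mathbf x^{(r)}})\Big|\to0\tag{4.7}$$

for every continuous $\Theta$ of at most quadratic growth.

*Step 3: all rows.* We use the polynomial approximation device of Montanari and Saeed [19]. For $\theta>0$ let $Z=\sum_{\mathbf x\in D^n}e^{-\theta mH(\mathbf x)}$, so that

$$0\le\min_{D^n}H+\frac{\log Z}{\theta m}\le\frac{n\log|D|}{\theta m}.\tag{4.8}$$

For $i=1,\dots,m$ in turn, replace row $i$ of the three matrices by Gaussian rows. Given the other rows, $\log Z$ is a constant plus $\log Y$, where $Y=\langle e^{-\theta\ell(\Phi_{\mathbf x})}\rangle$. Here $\langle\cdot\rangle$ is an average over $\mathbf x\in D^n$ whose weights do not depend on row $i$.

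For $K>0$, Jensen's inequality gives

$$(-\log Y-\theta K)_+\le\theta\big\langle(\ell(\Phi_{\mathbf x})-K)_+\big\rangle .$$

By (4.7) with $r=1$, the expectation of the right-hand side is as small as we wish for large $K$ and $n$. This holds uniformly in the weights and for both kinds of rows.

The truncated function $\min\{-\log Y,\theta K\}$ is continuous on $[0,1]$ and can be approximated uniformly by polynomials. Each moment $\mathbb EY^r$ is an average of expressions covered by (4.7). Consequently each replacement changes $\mathbb E\log Z$ by $o(1)$, uniformly in $i$. Together with (4.6) and (4.8) this gives

$$\limsup\,\mathbb E\min_{\mathcal X^n}H\le C_\beta\,\delta^2+\frac{\log|D|}{\theta\beta}.$$

We let $\theta\to\infty$ and then $\delta\to0$. $\square$

### 4.3 Proof of Theorem 3.1

Elements of $\mathcal C$ have non-negative coordinates and satisfy $w^3\le w^1+w^2$. An obstruction therefore gives a non-zero non-negative null vector of $A_1$ or of $A_2$. Conversely, since $X_3=\emptyset$, such a vector $\mathbf x$ gives the obstruction $(\mathbf x,0,\mathbf x)$ or $(0,\mathbf x,\mathbf x)$, respectively.

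Passing to a version of $f$ multiplies column $t$ of $A_h$ by $\chi_{\nu_t}^h$. As $\nu$ varies, $(\chi_\nu^1,\chi_\nu^2)$ runs through $\{\pm1\}^2$. The upper bound now follows from Lemma 4.1 and Theorem 2.1, applied separately to $A_1$ and $A_2$.

The functions $\xi^h(\cdot,\omega_t)$, $t\in T$, are non-zero by (2.1) and have disjoint Fourier spectra, so they are linearly independent. Every minor of $A_h$ is therefore a non-trivial real-analytic function of the points and is non-zero almost surely. This gives equality. $\square$

The same count shows that three channels also require a linear number of points, however the points are chosen. Fix $X_1=X_2=X_3$ of size $N$ and multiply the coefficients of $f$ by independent fair signs. A non-zero non-negative common null vector $\mathbf x$ of $A_1$ and $A_2$ gives the obstruction $(\mathbf x,\mathbf x,0)$. Hence recovery has probability at most $2^{-M}W(2N,M)$.

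### 4.4 Proof of Theorem 3.2

Since $M=o(\rho)$, the support is mirror-free with probability tending to one. Up to $o(1)$ in total variation, the $\omega_t$ are $M$ independent uniform points of $\Omega$. By Lemma 4.1 it remains to decide whether there is an obstruction.

Let $\Pi$ be the nearest-point projection onto $\mathcal C$. Let $p_j$ be the probability that $\Pi g$ lies in the relative interior of a $j$-dimensional face. Then $\mathbb E|\Pi g|^2=\sum_jjp_j$, see [2]. The cone $\mathcal C$ has face angles $\pi/3$ and dihedral angles $\vartheta=\arccos(1/3)$, so

$$p_1=\frac{3(\pi-\vartheta)}{4\pi},\qquad p_2=\frac14,\qquad p_3=\frac{3\vartheta-\pi}{4\pi}.$$

Thus $\mathbb E|\Pi g|^2=\frac12+\frac{3\vartheta}{2\pi}=3\alpha_*$. Since $\langle g,\Pi g\rangle=|\Pi g|^2$ and $\mathcal C$ is invariant under permutations of the coordinates,

$$\mathbb E\big((\Pi g)^h\big)^2=\mathbb E\big[g^h(\Pi g)^h\big]=\alpha_*,\qquad h=1,2,3.\tag{4.9}$$

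Below, the symbol $o(\cdot)$ is understood in probability. The exceptional probability in Lemma 4.4 may be taken arbitrarily small.

(i) Let $\alpha<\alpha_*$. We apply Lemma 4.5 with $U=\Omega$, $n=M$ and $m=N$, so that $B_h=A_h$ and $\beta=\alpha$. Take $\mathcal Y=\{0\}$, $\psi=0$ and

$$\mathcal X=\{w\in\mathcal C:|w|\le K\}+\eta\chi_0,\qquad\phi(g)=\mathbb 1_{\{|g|\le K\}}\,\Pi g+\eta\chi_0 .$$

As $K\to\infty$ and $\eta\to0$, the two sides of (4.5) tend to $\sqrt{\alpha\alpha_*}$ and $\alpha_*$ by (4.9). Hence (4.5) holds for some fixed $K$ and $\eta>0$. We obtain $\mathbf x\in\mathcal X^M$ with $|A_h\mathbf x^h|=o(M)$ for all $h$.

Next we apply Lemma 4.4(b) with $U=\mathbb T^2$, $n=N$ and $m=M$, which is allowed since $1/\alpha>1$. It gives

$$\|A_h^{\mathsf T}\lambda\|_1\ge\kappa'M|\lambda|\qquad\text{for all }\lambda\in\mathbb R^N.$$

By duality, $A_h[-1,1]^M$ contains the Euclidean ball of radius $\kappa'M$. So there are vectors $\mathbf y^h$ with $A_h\mathbf y^h=A_h\mathbf x^h$ and $\|\mathbf y^h\|_\infty=o(1)$. Since $\chi_0$ is an interior point of $\mathcal C$, every $\mathbf x_t-\mathbf y_t$ lies in the interior of $\mathcal C$ with probability tending to one. Thus $\mathbf x-\mathbf y$ is an obstruction.

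(ii) Let $\alpha>\alpha_*$. We apply Lemma 4.5 with $U=\mathbb T^2$, $n=N$ and $m=M$, so that $B_h=A_h^{\mathsf T}$ and $\beta=1/\alpha$. Let $\mathcal C^*=\{y:\langle y,w\rangle\ge0\text{ for all }w\in\mathcal C\}$, let $\mathcal X$ be the ball of radius $K$, and take

$$\mathcal Y=\mathcal C^*+\eta\chi_0,\qquad\phi(g)=\mathbb 1_{\{|g|\le K\}}\,g,\qquad\psi(g)=g+\Pi(-g)+\eta\chi_0 .$$

Moreau's decomposition shows that $\psi(g)\in\mathcal Y$. As $K\to\infty$ and $\eta\to0$, the two sides of (4.5) tend to $\sqrt{\alpha_*/\alpha}$ and $1$. For suitable fixed $K$ and $\eta>0$ we therefore obtain $\mathbf p\in(\mathbb R^3)^M$ such that each $\mathbf p^h$ lies in the row space of $A_h$ and $\operatorname{dist}(\mathbf p,\mathcal Y^M)=o(\sqrt M)$.

Suppose that $w$ is an obstruction. Its entries are non-negative, so

$$0=\langle\mathbf p,w\rangle\ge\eta\sum_h\|w^h\|_1-o(\sqrt M)\,|w|.$$

On the other hand, $A_hw^h=0$, and Lemma 4.4(a) with $U=\Omega$ gives $\|w^h\|_1\ge\kappa\sqrt M\,|w^h|$. The right-hand side is thus at least $(\eta\kappa-o(1))\sqrt M\,|w|>0$, a contradiction. $\square$

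### 4.5 Proof of Theorem 3.3

We reduce the problem to a subset sum problem and follow Lagarias and Odlyzko [14] and Frieze [10]. The same approach was used for regression from one sample in [11].

Let $T^+$ consist of the $M$ frequencies in $\operatorname{supp}Rc$ with $k,l>0$. For $t\in T^+$ put $b_t=4(Rc)_t$, and let $\nu_t$ be the unknown index with $\nu_tt\in T$. Then $f=\sum_t\gamma_{\nu_t}(\Psi_tb_t)$. Fix $h\in\{1,2\}$ and write $\varphi_t=(\Psi_tb_t)^h$ and $s_t=\chi^h_{\nu_t}$, so that

$$f^h(z)=\sum_{t\in T^+}s_t\varphi_t(z).$$

The signs $s_t$ for $h=1,2$ together determine $T$.

We first exclude approximate integer relations among the $\varphi_t(z)$. Consider a complex trigonometric polynomial in one variable, of degree at most $\rho$, whose first or last non-zero coefficient has modulus at least $a$. For $0<\eta<1$ its modulus is at least $a\eta^{2\rho}$ outside a set of probability $\rho\eta$. This follows by factorization, since $\mathbb P(|e^{ix}-r|<\eta)\le\eta/2$ for every $r\in\mathbb C$.

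Let $(m_t)$ be a non-zero integer vector, and let $(k,l)$ be the lexicographically largest element of its support. The coefficient of $e^{ikx}$ in $\sum m_t\varphi_t$ is a trigonometric polynomial in $y$ with spectrum in $[-l,l]$. By (2.1), one of its coefficients at $\pm l$ has modulus at least $2^{-B-2}$. Using the preceding estimate in $y$ and then in $x$, we get

$$\mathbb P\Big(\Big|\sum_tm_t\varphi_t(z)\Big|<\mu\Big)\le2\rho\eta,\qquad\mu=2^{-B-2}\eta^{4\rho}.$$

Put $L=2^M(M+2)$ and $\eta=\epsilon/(4\rho(4L+1)^M)$. With probability at least $1-\epsilon$, all these sums with $0<\|m\|_\infty\le2L$ have modulus at least $\mu$, for both values of $h$.

Let $Q$ be the least power of two exceeding $(M+2)L/\mu$. Then $\log Q=O(B+\rho M^2+\rho\log(\rho/\epsilon))$. From the data we can compute integers $E_t$ and $E$ within distance one of $Q\varphi_t(z)$ and $Qf^h(z)$. Consider the lattice of vectors

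$$\Big(m,\ m_0,\ \sum_tm_tE_t-m_0E\Big),\qquad(m,m_0)\in\mathbb Z^{M+1}.$$

The choice $(m,m_0)=(s,1)$ gives a vector of length at most $M+2$. In polynomial time the LLL algorithm [15] returns a non-zero lattice vector at most $2^{M/2}$ times as long as a shortest one, and hence of length at most $L$. This vector satisfies

$$Q\Big|\sum_t(m_t-m_0s_t)\varphi_t(z)\Big|\le L+(M+1)L<Q\mu .$$

Therefore $m=m_0s$. In particular $m_0\ne0$, and $s=m/m_0$. $\square$

## 5 Applications

In [12] the red, green and blue components of an image are the channels $1,2,3$ of a purely imaginary signal. A signal with mirror-free support is never purely imaginary, because $\|Rc\|_1=\|c\|_1$. Our results apply to RGB images in two ways.

First, an image may be represented as $\operatorname{Im}f$ with an unobserved real part. Right multiplication by $\mathbf J$ preserves supports and $\ell_1$-norms and permutes the channels up to sign, so green can take the role of the gray level. By Theorem 3.1, if $f$ has mirror-free support, it is recovered with probability at least $1-\epsilon$ from $4CM\log(d/\epsilon)$ random green samples together with $M$ red and $M$ blue ones.

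Second, we can keep the encoding of [12]. By (3.2), the purely imaginary signals whose support avoids the axes and meets each class $\{(\pm k,\pm l)\}$ in at most two points are

$$f=\sum_{t\in S}\big(\Psi_tb_t-\gamma_{\nu_t}(\Psi_tb_t)\big),\qquad S\text{ mirror-free},\quad b_t\ne0,\quad\nu_t\in\{1,2,3\}.\tag{5.1}$$

Here $M=2|S|$, and $\nu_t$ is the color absent from the term $t$. We may take $X_0=\mathbb T^2$ without making any measurement, since the real part is known to vanish.

**Theorem 5.1** *Let $f$ have the form (5.1), with $n\ge1$ terms satisfying $\nu_t\ne3$. Consider the $2^n$ images obtained by changing the sign of the blue channel in some of these terms. If $|X_3|=N$, at most $W(N,n)$ of them are recovered.*

*Suppose that $X_0=\mathbb T^2$, that $X_1=X_2$ consists of at least $2CM\log(d/\epsilon)$ independent uniform points, and that $X_3$ consists of $N$ independent uniform points. Then the bound is attained with probability at least $1-\epsilon$. In particular, $M/2$ blue samples suffice to recover $f$ with this probability.*

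*Proof* We first find all $a$ with $\|a\|_1\le\|c\|_1$ for which $f_a$ agrees with $f$ everywhere in the channels $0,1,2$. For $t\in S$ put $\tilde a_\nu=\gamma_\nu(a_{\nu t})$, and set $\chi_\nu^0=1$. The class of $t$ contributes $\big(\Psi_t\sum_\nu\chi_\nu^h\tilde a_\nu\big)^h$ to $f_a^h$. By (2.1), agreement in three channels means that

$$\tilde a-\tilde c=(q,-q,-q,q)\qquad\text{for some }q\in\mathbb H .$$

For $\nu_t=1,2,3$ the vector $\tilde c$ equals $(b_t,-b_t,0,0)$, $(b_t,0,-b_t,0)$ and $(b_t,0,0,-b_t)$, respectively. The norm of $a$ on the class is thus $2|b_t+q|+2|q|$ in the first two cases and $|b_t+q|+|b_t-q|+2|q|$ in the third. It is always at least $2|b_t|$. Equality requires $q=-p_tb_t$ with $0\le p_t\le1$ in the first two cases, and $q=0$ in the third.

The sequences $a$ in question therefore form a cube of constant $\ell_1$-norm, on which

$$f_a^3=2\sum_{\nu_t\ne3}(1-2p_t)(\Psi_tb_t)^3,\qquad p\in[0,1]^n .$$

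Its vertices are our $2^n$ images. As in Section 4.3, at most $W(N,n)$ vertices are determined within the cube by their blue samples, with equality almost surely for random points.

Finally, let $R'a$ be the coefficient sequence of $\frac12(f_a-\gamma_3f_a)=f_a^1\mathbf I+f_a^2\mathbf J$. Then $\|R'a\|_1\le\|a\|_1$. The sequence $R'c$ is the center of the cube, so it has norm $\|c\|_1$ and at most $2M$ non-zero entries. Apply (GHK) to $f_{R'c}$. With probability at least $1-\epsilon$, every $a$ with $\|a\|_1\le\|c\|_1$ which matches the red and green samples satisfies $R'a=R'c$. If also $f_a^0=0$, then $a$ belongs to the cube. This event is the same for all $2^n$ images, which completes the proof. $\square$

Some hypothesis on the support is necessary for bounds independent of $d$. Consider $f=\mathbf I\cos x\cos y$, which occupies a full class and has $\|c\|_1=1$. For almost every set of $N$ points, Kronecker's theorem shows that the vectors $(\cos kx_j)_{j\le N}$, $k\in\mathbb N$, are dense in $[-1,1]^N$. Their convex hull therefore contains the open cube. Since $\max_j|f(x_j,y_j)|<1$, some finite sum $\mathbf I\sum_kb_k\cos kx$ with real coefficients and $\sum_k|b_k|<1$ interpolates the samples. Hence $f$ is not recovered once $\rho$ is large, even with $X_0=\mathbb T^2$.
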